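# A Sharp Threshold for Spacecraft Attitude Maneuver with Actuation Constraints and Many Small, Slowly Moving Forbidden Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many moving forbidden zones a rigid spacecraft can avoid while it maneuvers. The spacecraft carries finitely many sensitive instruments and is subject to $N$ conic pointing constraints. The cones may overlap, and their future motion is unknown. Their half-angles are assumed small and of comparable size, and their speed is assumed to be a small fraction of a maneuver rate allowed by the actuators. The required smallness does not depend on $N$. In this regime the decisive quantity is the sum $\Theta$ of the half-angles. If $\Theta$ is below $\pi$ by a fixed margin, a causal feedback satisfies the pointing, torque and momentum constraints forever, starting from rest at more than half of all attitudes. The feedback tolerates uncertain inertia and bounded disturbances with bounded accumulated momentum. It can also bring any body axis within $\arcsin(\Theta/\pi)$ of any commanded direction, up to a prescribed tolerance. Neither bound can be improved, even for one instrument. The proof combines a multiscale evasion rule, the isoperimetric theorem for the rotation group, and sliding mode control. The smallness constants are not explicit.

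## 1. Introduction

Sensitive payloads must not look at bright objects, so a spacecraft has to be reoriented around forbidden zones. For fixed zones, solutions include convex potentials [2], reference governors [3] and feedback laws on the sphere [4]. Mancini and Ruggiero [1] combine an Artificial Potential Field with Sliding Mode Control (SMC), and derive explicit gains from the limits of the reaction wheels. Their main analysis lets one zone act at a time, and the clearance in their Corollary 1 deteriorates as zones are superposed. They leave dynamic pointing constraints for future work.

Feedback results for moving zones typically involve few cones. Two are considered in [5], and one, as a soft constraint, in [6]. A more basic question remains: *how many moving zones can any controller tolerate, and how closely can it still approach a target?* The difficulty is that zones can close a gap ahead of the instrument, or close in around it, at every scale between their own size and that of the sky.

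The nearest earlier work concerns pursuit and evasion. Chernous'ko [7] showed that an evader escapes any finite number of slower point pursuers. In the related construction of [8], the safety distance decays at least exponentially with their number. Following [9], Balister, Bollobás, Narayanan and Shaw [10] proved that a sufficiently fast robber on an $n\times n$ grid evades $\exp(c\log n/\log\log n)$ cops, and conjectured the value $n^{1-o(1)}$. For zones of half-angle $\theta$, the side $n$ corresponds to $1/\theta$. These bounds therefore cover fewer zones than any positive power of $1/\theta$.

This article shows that the critical number of small, slow zones is asymptotically $\pi/\theta$. This is the number needed to cover a great circle. Unpredictable motion does not lower it, and neither does distributing the constraints among several instruments. The contributions are the following.

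1. **Sharp safety threshold.** For small, comparable and slow zones, perpetual avoidance with saturated actuators is possible from most initial attitudes if $\Theta\le(1-\varepsilon)\pi$. It can be impossible from all of them if $\Theta>\pi$.
2. **Sharp pointing accuracy.** In the same regime, every direction can be approached within $\rho+\varepsilon$ if $\Theta\le(1-\varepsilon)\pi\sin\rho$. Fixed zones can prevent an approach within $\rho$ if $\Theta>\pi\sin\rho$.

Several ideas come from elsewhere. Induction on scales is used in [10], and running alongside a wall is the theme of the solutions [11,12] of Conway's angel problem. The counting in Lemma 3 is a moving version of the rising sun argument. Staying in the majority component is the haven strategy of graph searching [13]. The tracking law is a boundary layer SMC [1,14]. The new steps are an induction whose losses do not accumulate across scales, and the reduction of the avoidance problem to isoperimetry on $SO(3)$.

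Section 2 collects the geometric tools, and Section 3 gives the model and the main theorem. Section 4 constructs the guidance and control laws. Section 5 presents the extremal example, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The cross product matrix of $x\in\mathbb R^3$ is $x^\times$, and $\operatorname{ang}(\cdot,\cdot)$ is the angle between unit vectors. An attitude $R\in SO(3)$ maps body coordinates to inertial ones.

The distance $\operatorname{dist}(R,R')$ is the rotation angle of $R^TR'$. It comes from a bi-invariant Riemannian metric of total volume $8\pi^2$, for which $x\mapsto\exp(x^\times)$ is 1-Lipschitz. For a unit vector $m$, the map $R\mapsto Rm$ is a Riemannian submersion onto the unit sphere. Its fibers are closed geodesics of length $2\pi$. Hence the tube

$$\mathcal T_s(m,g)=\{R:\operatorname{ang}(Rm,g)<s\}$$

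has volume $4\pi^2(1-\cos s)$ and boundary area $4\pi^2\sin s$.

A set $E$ of finite perimeter has perimeter measure $|D1_E|$, of total mass $\operatorname{Per}E$. Three standard facts are used [15]:

- $\operatorname{Per}(E\cap F)+\operatorname{Per}(E\cup F)\le\operatorname{Per}E+\operatorname{Per}F$.
- $\int_E\operatorname{div}X\le\operatorname{Per}E$ for Lipschitz fields with $\|X\|\le1$.
- $|D1_E|$ is concentrated on points where $E$ has density $1/2$.

### 2.2. Isoperimetric Lemmas

**Lemma 1** (Ritoré and Ros [16]). *In $SO(3)=\mathbb{RP}^3$, the least perimeter for any prescribed volume is attained by a geodesic ball, by the complement of one, or by a tube around a closed geodesic.*

**Lemma 2.** *Let $\operatorname{vol}F\le4\pi^2$ and $0<\rho\le\pi/2$.*

*(i) $\operatorname{Per}F\ge\operatorname{vol}F$.*

*(ii) If $F$ contains $\mathcal T_\rho(m,g)$ up to a null set, then $\operatorname{Per}F\ge4\pi^2\sin\rho$.*

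*Proof of Lemma 2.* For (i), it suffices to check $\operatorname{Per}\ge\min\{\operatorname{vol},8\pi^2-\operatorname{vol}\}$ on the sets of Lemma 1. For tubes this is $\sin s\ge1-|\cos s|$. A ball of radius $s\le\pi$ has area $8\pi(1-\cos s)$ and volume $8\pi(s-\sin s)$. One has $1-\cos s\ge s-\sin s$ for $s\le3\pi/4$, and $1-\cos s\ge\pi/2$ for $s\ge3\pi/4$.

For (ii), choose $s\in[\rho,\pi/2]$ with $\operatorname{vol}(F\cup\mathcal T_s)=4\pi^2$. By (i), $\operatorname{Per}(F\cup\mathcal T_s)\ge4\pi^2\ge\operatorname{Per}\mathcal T_s$. Therefore $\operatorname{Per}F\ge\operatorname{Per}(F\cap\mathcal T_s)$. Let $\alpha(R)=\operatorname{ang}(Rm,g)$ and

$$X=\min\Big\{\frac{\sin\alpha}{\sin\rho},\frac{\sin\rho}{\sin\alpha}\Big\}\nabla\alpha .$$

This field is Lipschitz, has norm at most one, and is divergence free where $\rho<\alpha<\pi/2$. Thus

$$\operatorname{Per}(F\cap\mathcal T_s)\ge\int_{F\cap\mathcal T_s}\operatorname{div}X=\int_{\mathcal T_\rho}\operatorname{div}X=4\pi^2\sin\rho.\qquad\square$$

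## 3. MODELING AND PROBLEM STATEMENT

### 3.1. Attitude dynamics and kinematics

The model is that of [1]:

$$\dot R=R\omega^\times,\qquad I\dot\omega=-\omega^\times H+\tau+d,\qquad H=I\omega+h,\qquad\dot h=-\tau. \tag{1}$$

Here $h$ is the wheel momentum, $\tau$ the control torque and $d$ the disturbance. The inertia $I$ is constant, symmetric and unknown, with eigenvalues in a known interval $[\underline I,\overline I]\subset(0,\infty)$. The bounds $\|d\|\le\overline d$ and $\|H\|\le\overline h_d$ are assumed at all times. The latter means that the disturbance does not accumulate unbounded momentum.

### 3.2. Actuation system

The actuators are subject to

$$\|h\|\le\overline H,\qquad\|\tau\|\le\overline\tau. \tag{2}$$

### 3.3. Pointing constraints

Let $\mathcal M$ be a finite set of unit instrument axes, fixed in the body. Constraint $j$ consists of an axis $m_j\in\mathcal M$, an inertial unit vector $n_j(t)$ and a half-angle $\theta_j$. It requires

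$$\alpha_j(R):=\operatorname{ang}(Rm_j,n_j(t))\ge\theta_j,\qquad j=1,\dots,N. \tag{3}$$

An object forbidden to two instruments gives two constraints. The half-angles satisfy $\theta\le\theta_j\le M\theta$, and $\Theta=\sum_j\theta_j$.

The configuration $n=(n_1,\dots,n_N)$ is measured as time passes. Each $n_j$ moves arbitrarily with angular speed at most $\nu$. No separation between zones is assumed.

The *core* of zone $j$ is the closed geodesic $C_j=\{R:Rm_j=n_j\}$. The function $\alpha_j$ is the distance to $C_j$, so it is 1-Lipschitz.

### 3.4. Problem statement

A causal feedback is sought that enforces (2) and (3) forever and executes a sequence of reorientation commands. Given $\varepsilon\in(0,1)$, a number $V>0$ is called a *maneuver rate* if

$$\overline h_d+4\overline IV\le\overline H,\qquad \overline d+4V\overline h_d+\frac{40\,\overline IV^2}{\varepsilon\theta}\le\overline\tau. \tag{4}$$

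**Theorem 1.** *Fix $\mathcal M$, $M\ge1$, $\rho\in(0,\pi/2]$ and $\varepsilon\in(0,1)$. There are $\kappa,T>0$, depending only on these data, with the following property. Let $N$ be arbitrary, let $V$ be a maneuver rate, and suppose that*

$$\Theta\le(1-\varepsilon)\pi\sin\rho,\qquad\theta\le\kappa,\qquad\nu\le\kappa V. \tag{5}$$

*Then there are sets $\mathcal A(n)\subset SO(3)$, one for each configuration, and a causal feedback such that:*

*(i) $\mathcal A(n)$ occupies more than the fraction $1-\frac12\sin\rho$ of $SO(3)$. For all unit vectors $m,g$, it contains an attitude with $\operatorname{ang}(Rm,g)<\rho$.*

*(ii) If $\omega(0)=0$ and $R(0)\in\mathcal A(n(0))$, then (2) and (3) hold for all $t\ge0$, for every admissible zone motion, inertia and disturbance.*

*(iii) Along these motions, let any attitude $R_i\in\mathcal A(n(iT/V))$ be commanded at time $iT/V$, for $i=0,1,\dots$. Then $\operatorname{dist}(R(t),R_i)\le\varepsilon$ for $(i+\varepsilon)T/V\le t\le(i+1)T/V$.*

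**Remark 1.** The main point is that $\kappa$ is independent of $N$ and $\theta$. Following a path planned against frozen zones would require $\nu/V=O(\theta)$. Under (5), a zone may travel arbitrarily many times its own diameter during one maneuver.

## 4. GUIDANCE AND CONTROL STRATEGIES

The guidance generates a safe reference $R^*(t)$ of angular speed at most $V$, and the SMC law tracks it.

### 4.1. Guidance strategy

The construction has three layers. A planar rule crosses any strip whose obstacles have total width slightly less than its own. This rule gives transfers between attitudes. Isoperimetry then shows that the transfers connect more than half of $SO(3)$.

#### 4.1.1. Planar evasion

Fix $\eta\le10^{-3}$ with $1/\eta$ an integer. Put $B=\eta^{-5}$, and let $0<v\le\eta^{12}$.

A point $x(t)\in\mathbb Z^2$ takes one unit step per unit time. Obstacle $j$ is an open axis-parallel square of integer side $a_j\in[\eta^{-1},\eta^{-2}]$. Its center $p_j(t)\in\mathbb R^2$ moves by at most $v$ per step. The point is *safe* if $\|x-p_j\|_\infty\ge a_j/2-1$ for all $j$. In particular, a path that misses the obstacles at a given time remains safe for $1/v$ steps.

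The *weight* of a set of obstacles is the sum of their sides. The weight of a region is that of the obstacles centered in it. Strategies are causal, and their guarantees hold for all obstacle motions. Given perpendicular signed axis directions $e,f$, the coordinates along them are called abscissa and ordinate.

**Definition 1.** At time $t_0$ the point *has the track* $(z,e,L,\Delta)$ if some strategy keeps it safe and ensures

$$\|x(t)-z-(t-t_0)e\|_\infty\le\Delta$$

at all integer times $t\in[t_0,t_0+L]$. The number $\Delta$ is the tolerance.

Positions on a track refer to its nominal segment, from $z$ to $z+Le$. A part of a track is again a track. Its start is rounded to an integer time, which shifts it by less than one unit. All estimates below have room for this shift.

**Definition 2.** Let $Q(s)$ be the set of obstacles satisfying

$$0<(p_j-x)^Te+a_j/2\le s,\qquad|(p_j-x)^Tf|\le25\max\{s,4B\}.$$

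The state is *open with range $S\ge B$* if $Q(s)$ has weight less than $s$ for every $s\in(0,S]$.

**Proposition 1.** *The following statements hold for every choice of $e,f$.*

*(i) (Escape.) From a state that is open with range $S$, the point has a safe strategy that starts with the step $f$ and increases the abscissa by at least $(1-\eta)S$. For each positive integer $k\le(1-\eta)S$, it uses at most $112k$ steps other than $f$ to increase the abscissa by $k$.*

*(ii) (Turn.) Let $w\ge B/2$ and $0\le L\le w/\eta$. Suppose that at time $t_0$ the point has the track $(z,e,w,\eta^2w)$, and that the rectangle*

$$\mathcal R=\{z+se+s'f:\ 0\le s\le w,\ -2\eta^2w\le s'\le L+2\eta^2w\}$$

*has weight at most $(1-10\eta)w$. Then the point can follow this track until a time $t_1\le t_0+w$ at which it has the track $(x(t_1),f,L,\eta^3w)$.*

The two statements are connected by the following rule.

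**Restart rule.** Let $u\ge\eta^{-6}$ be an integer, and assume that (i) is known for ranges at most $u$. Measure abscissas from a lattice line. The point starts at time $0$, at abscissa at most $0$, following some strategy. The integers $k\in[0,(1-4\eta)u]$ are called *levels*.

On first reaching abscissa $k$, where $k$ is a level, test whether the state is open with range $S_k=(1-2\eta)u-k\in[B,u]$.

- If it is, discard the current strategy, start the escape, and repeat the test after its first step.
- If it is not, continue with the current strategy.

An *exit* occurs when the abscissa first exceeds the last level.

**Lemma 3.** *(a) From the first successful test up to and including any exit, the motion is safe and contains at most $112u$ steps other than $f$.*

*(b) Suppose that an exit occurs by time $\eta u/(2v)$, and that the ordinate stays in $[y^-,y^+]$ until then. Then at time $0$ the rectangle*

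$$[-\eta u,(1-\eta)u)\times[y^--26u,\ y^++26u]$$

*has weight greater than $(1-7\eta)u$.*

*Proof of Lemma 3.* Let $\bar k$ be the last level. An escape started at level $k$ remains valid until the exit, because $(1-\eta)S_k\ge\bar k+1-k$. Between consecutive restarts at levels $k\le k'$, there are at most $112(k'-k)$ steps other than $f$. After a last restart at level $k$, there are at most $112(\bar k+1-k)$. Summation gives (a).

For (b), a test must have failed at each level $k$, at a time $t_k$ that increases with $k$. Each failure provides $s_k\in(0,S_k]$ and a nonempty set $J_k$ of obstacles of weight at least $s_k$. Put

$$\xi_k=k-vt_k,\qquad\zeta_j(t)=p_j(t)^Te+a_j/2-vt.$$

Then $\xi_{k+1}\le\xi_k+1$, each $\zeta_j$ is nonincreasing, and

$$\zeta_j(t_k)\in(\xi_k,\xi_k+s_k]\qquad\text{for }j\in J_k.$$

Select level $0$. After selecting $k$, select the first later level $k'$ with $\xi_{k'}\ge\xi_k+s_k$, if there is one. The selected intervals are disjoint and move to the right as time increases. Since no $\zeta_j$ increases, the selected sets $J_k$ are disjoint. Each has weight at least $\eta^{-1}$, so

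$$(1-5\eta)u\le\xi_{\bar k}-\xi_0\le\sum_{\text{selected}}(s_k+1)\le(1+\eta)\sum_{\text{selected}}\operatorname{weight}(J_k).$$

Their total weight therefore exceeds $(1-7\eta)u$. When counted, each center has abscissa in $(-\eta^{-2}/2,(1-2\eta)u)$ and ordinate within $25u$ of the point. It has moved by at most $\eta u/2$, so it started in the stated rectangle. $\square$

*Proof of Proposition 1.* Step 1 proves (ii) for $w<\eta^{-10}$. Step 2 proves (ii) for larger $w$ from (i) for ranges at most $\eta^4w$. Step 3 proves (i) for range $S$ from (ii) for widths at most $1.5S$. Since $1.5\eta^4<1/2$, induction on dyadic ranges of $w$ then proves both statements. In Steps 1 and 2, take $t_0=0$ and measure coordinates from $z$.

*Step 1: small turns.* At least $(1-2\eta)w-1$ lattice lines parallel to $f$ have abscissa in $[\eta w,(1-\eta)w]$. Obstacle $j$ meets at most $a_j$ of them. Hence one of these lines misses all obstacles centered in $\mathcal R$. Since $\eta^2w\ge\eta^{-2}$, the other obstacles miss its part with ordinates in $[-\eta^2w,L+\eta^2w]$.

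The track brings the point to this line, and the point then runs straight in direction $f$. The total duration is at most $2w/\eta\le1/v$, so the motion is safe.

*Step 2: large turns.* Put $u=\lfloor\eta^4w\rfloor$. The interval $[\eta w,(1-\eta)w]$ contains at least $(1-3\eta)w/u$ disjoint intervals $[c-\eta u,c+(1-\eta)u)$ with $c$ a lattice abscissa. The part of $\mathcal R$ over one of them has weight at most $(1-7\eta)u$. Apply the restart rule there, starting with the given track.

Suppose that an exit occurs before any successful test, or within $L$ steps of the first one. It then occurs by time $w+L\le\eta u/(2v)$. By Lemma 3(a), the ordinate stays in $[-\eta^2w-112u,\ L+\eta^2w]$. Since $138u\le\eta^2w$, this contradicts Lemma 3(b).

The given track alone would produce an exit, so a first successful test occurs at some $t_1\le w$. The next $L$ steps are safe, and at most $112u$ of them differ from $f$. They form a track of tolerance $224u\le\eta^3w$.

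*Step 3: escapes.* Put the point at the origin at time $0$. Choose $s_i=4^is_0$, for $0\le i\le i^*$, with $B\le s_0<4B$ and $s_{i^*}=S$. Let $Q_i$ be the set $Q(s_i)$ at time $0$.

Stage $i$ will last at most $5s_i$, so it ends by time $7s_i$. Obstacles move by at most $7vs_i$ in that time, and $a_j/2\le\eta^3s_i$. Consequently:

$(*)$ An obstacle belongs to $Q_i$ if, at some time up to $7s_i$, its center lies in $[s_i/21,(1-\eta/3)s_i]\times[-24s_i,24s_i]$.

Stage $i$ starts with a track from the current position in direction $\pm f$, of length $4s_i$ and tolerance at most $\eta^3s_i$. For $i\ge1$ its abscissa lies in $[s_i/20,s_i/4]$. For $i=0$ it is the straight run in direction $f$. No obstacle $j$ meets this run at time $0$, since it would belong to $Q(a_j)$ and contradict openness.

Draw the line parallel to $e$ through the midpoint of the track. On one side of it, called the light side, the members of $Q_i$ centered strictly on that side at time $0$ have weight less than $s_i/2$. Let $P_i$ be the part of the track on the light side at distances between $0.4s_i$ and $1.9s_i$ from the midpoint.

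*First turn.* For $i\ge1$, apply (ii) on $P_i$ with $w=1.5s_i$, turning toward $e$. Take $L$ to be the distance from $P_i$ to the abscissa $(1-\eta/2)s_i$. By $(*)$, the rectangle has weight less than $s_i\le(1-10\eta)w$. The new track has tolerance $1.5\eta^3s_i$ and reaches an abscissa of at least $(1-\eta)s_i$.

For $i=0$, at least $1.5s_0-1$ lattice lines parallel to $e$ meet $P_0$. One of them misses all members of $Q_0$. Run straight along it to abscissa $(1-\eta/2)s_0$. Any other obstacle lies to the left of abscissa $0$, lies to the right of $s_0-\eta^{-2}$, or is too far away in ordinate. Since $5s_0\le1/v$, both straight runs are safe. The first step is $f$, because $P_0$ excludes the start.

If $i=i^*$, follow the track in direction $e$ to its end.

*Second turn.* If $i<i^*$, apply (ii) on the part of that track with abscissas in $[0.3s_i,0.9s_i]$. Turn away from the midline, with $w=0.6s_i$ and $L=16s_i$. The rectangle lies on the light side, at least $0.3s_i$ from the midline. By $(*)$, its weight is less than

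$$s_i/2\le(1-10\eta)\,0.6s_i. \tag{6}$$

The new track has length $4s_{i+1}$, tolerance below $\eta^3s_{i+1}$, and abscissa in $[0.29s_i,0.91s_i]$. It therefore starts stage $i+1$.

It remains to count steps. Given $k$, let $i$ be the least index with $k\le s_i/4$, or $i=i^*$ if there is none. Abscissa $k$ is reached by the end of stage $i$. If $i=0$, it is reached on the straight run, after $k$ steps other than $f$. Otherwise $s_i<16k$, and it is reached within $7s_i<112k$ steps. $\square$

**Remark 2.** A turn uses only the fraction $1-10\eta$ of the available width. This loss does not compound across scales, because enclosing the point takes obstacles on two sides and the point selects the lighter one. Inequality (6) expresses this gain.

#### 4.1.2. Transfers between attitudes

Choose $\delta\in(0,1/10]$ such that

$$(1-\varepsilon)\chi<1,\qquad\chi=\frac{1+3\delta}{(1-3\delta)\cos\delta}. \tag{7}$$

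Put $\gamma=\sin^2(\delta/2)/(2|\mathcal M|)$ and $\Gamma=2/\gamma$. An orthonormal pair $(e,f)$ of body vectors is *admissible* if $|m^T(e\times f)|\ge\gamma$ for all $m\in\mathcal M$.

Every unit vector $f_0$ is within angle $\delta$ of the second vector of an admissible pair. Indeed, the excluded normals have area at most $4\pi\gamma|\mathcal M|$. They cannot cover a cap of radius $\delta$ centered at a vector perpendicular to $f_0$. Choose an allowed normal in that cap and project $f_0$ onto its orthogonal plane.

For an admissible pair, define

$$\Psi(x,y)=\exp(yf^\times)\exp(xe^\times),\qquad\gamma_j=|m_j^T(e\times f)|,\qquad b_j=2\theta_j/\gamma_j .$$

The body rates of $\Psi$ along $x$ and $y$ are $e$ and $\exp(-xe^\times)f$, which are orthonormal. Thus $p\mapsto R\Psi(p)$ preserves lengths of curves. The *load* of a strip $R\Psi(\Sigma)$ is the sum of $b_j$ over the zones whose cores meet it.

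The differential of $p\mapsto\Psi(p)m_j$ at the origin has least singular value $\gamma_j$. By compactness, there is $r_0>0$ such that, for all admissible pairs and $\|p\|,\|p'\|\le3r_0$,

$$\frac{\gamma_j}{1+\delta}\|p-p'\|\le\operatorname{ang}(\Psi(p)m_j,\Psi(p')m_j)\le\|p-p'\|. \tag{8}$$

Hence at most one point $p_j$ of this disk satisfies $R\Psi(p_j)\in C_j$. It is called the *trace* of zone $j$. Since the map in (8) is open, the trace exists whenever $\|p\|\le2r_0$ and $\alpha_j(R\Psi(p))<r_0/\Gamma$. In that case

$$\alpha_j(R\Psi(p))\le\|p-p_j\|\le\Gamma\alpha_j(R\Psi(p)). \tag{9}$$

Traces move with speed at most $\Gamma\nu$.

Fix $\eta$ as in Section 4.1.1, with also $\eta\le\delta/10$ and $\eta\le1/(10M\Gamma)$. Put $c_0=\eta^5$ and $c_1=c_0/(20\Gamma)$. Let $\mathcal N(R,s)$ count the zones with $\alpha_j(R)\le s$. An attitude $R$ is *$r$-clear* if

$$\theta\mathcal N(R,s)\le c_0s\qquad\text{for all }0<s\le30r.$$

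**Proposition 2.** *Let $0<r\le r_0/(10^3\Gamma)$. Assume $\theta\le\kappa$ and $\nu\le\kappa V$, with $\kappa$ sufficiently small in terms of $r$ and the constants above. Let $(e,f)$ be admissible, $0\le L\le r_0$ and $R'=R\exp(Lf^\times)$. Suppose that initially:*

*(a) $R$ is $r$-clear;*

*(b) $R\Psi([-\delta r,r]\times[-200r,L+200r])$ has load at most $(1-3\delta)r$;*

*(c) $\theta\mathcal N(R',200r)\le c_1r$.*

*Then a causal motion of speed $V$ satisfying (3) leads from $R$ to an $r$-clear attitude within $113r$ of $R'$. Its duration is between $\eta\theta/V$ and $(L+225r)/V$.*

*Proof of Proposition 2.* Move on the surface $R\Psi(p)$ along a lattice of spacing $\ell=\eta\theta$, with time $\ell/V$ per step. Put $u=\lfloor r/\ell\rfloor$ and $v=\Gamma\kappa$. For small $\kappa$,

$$u\ge\eta^{-6},\qquad M\theta\le r,\qquad v\le\eta^{12},\qquad v(L/\ell+225u)\le\eta u/2,$$

and each zone moves by at most $r$ in the stated duration.

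The obstacles are the zones whose initial traces have norm at most $2r_0$. Their traces persist throughout the motion. The motion has length at most $L+225r\le1.3r_0$, so by (9) no other zone ever has $\alpha_j\le30r$ along it. In lattice units, obstacle $j$ is centered at its trace and has side

$$a_j=\lceil(1+\delta)b_j/\ell\rceil+6\le(1+2\delta)b_j/\ell .$$

These sides lie in $[\eta^{-1},\eta^{-2}]$. Planar safety keeps the point at distance at least $\ell(a_j/2-3)\ge(1+\delta)\theta_j/\gamma_j$ from the trace, also between steps. By (8), this gives (3).

By (a) and (8), the initial set $Q(s)$ has at most $26\eta^6\max\{s,4B\}$ members for $s\le u$. It is thus empty for $s\le4B$, and has weight at most $26\eta^4s$ otherwise. So the initial state is open with range $u$.

Apply the restart rule until the ordinate reaches $\lfloor L/\ell\rfloor+u$. The first test succeeds. Up to this time or an earlier exit, Lemma 3(a) bounds the number of steps by $L/\ell+225u$ and keeps the ordinate at least $-112u$. By (b), the rectangle of Lemma 3(b) has weight at most

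$$(1+2\delta)(1-3\delta)r/\ell\le(1-7\eta)u.$$

Hence no exit occurs.

For $\lfloor L/\ell\rfloor<k\le\lfloor L/\ell\rfloor+u$, let $t_k$ be the first step at which the ordinate equals $k$. The attitude is then within $113r$ of $R'$. Stop at the first $t_k$ at which it is $r$-clear.

Suppose that there is no such time. Then each $t_k$ provides $s\le30r$ and a set $J_k$ of more than $c_0s/\theta$ zones with $\alpha_j\le s$. By (9), their traces are within $D_k=\Gamma|J_k|/(c_0\eta)\ge1$ lattice units of the point.

Put $\xi_k=k-vt_k$, and retain the indices at which $\xi_k$ reaches a new maximum. The corresponding intervals $[\xi_k-D_k,\xi_k+D_k]$ cover a length of at least $0.9u$. By the Vitali covering lemma, a disjoint subfamily has total length at least $0.3u$. Its intervals move upward as time increases, whereas the ordinate of a trace minus $vt$ never increases. Its sets $J_k$ are therefore disjoint, and

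$$\theta\sum|J_k|\ge0.15\,c_0u\ell/\Gamma>c_1r.$$

All these zones initially had $\alpha_j(R')\le113r+30r+r$. This contradicts (c). $\square$

#### 4.1.3. Stations

Let $0<W\le\min\{\varepsilon,r_0/(10^3\Gamma)\}$ and $r_1=\delta W/(10^3\Gamma)$. The following notions refer to a frozen configuration $n$.

An attitude $z$ is a *station* if $\theta\mathcal N(z,300W)\le c_1r_1$. Two stations $z,z'$ are *linked* if one of these conditions holds:

- $\operatorname{dist}(z,z')\le W$.
- $z'=z\exp(Lf^\times)$ for an admissible pair $(e,f)$ and some $L\in(0,r_0]$, and the load of $z\Psi(\Sigma_L)$ is at most $(1-3\delta)W$, where

$$\Sigma_L=[-2\delta W,(1+\delta)W]\times[-300W,L+300W].$$

The relation is symmetric, because $(e,-f)$ gives the same strip from $z'$. Its connected components are called *classes*. They are open and finite in number. The reference is *parked at $z$* if it is $r_1$-clear for the current configuration and lies within $200r_1$ of $z$.

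**Proposition 3.** *There is $T_1$, depending only on $W$ and the fixed constants, such that the following holds for small $\kappa$, as long as every $n_j$ stays within $r_1$ of its frozen position. A reference parked at a station can safely become parked at any station of the same class within time $T_1/V$. It can also safely remain within $W$ of its station, being parked at least once in every time interval of length $W/V$.*

*Proof of Proposition 3.* First let $R$ be $r_1$-clear and at distance $D\le120W$ from a station $z$. Write $z=R\exp(Df_0^\times)$, and choose an admissible pair with $\|f-f_0\|\le\delta$. Apply Proposition 2 with $r=r_1$ and $L=D$.

Every zone counted in (b) or (c) is counted in the frozen $\mathcal N(z,300W)$. Hence (c) holds, and the load is at most $M\Gamma c_1r_1\le r_1/2$, which gives (b). The new distance to $z$ is at most $D/10+113r_1$. A bounded number of repetitions therefore parks the reference at $z$.

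This handles links of the first kind. It also handles waiting, since a repetition started from a parked attitude has length at most $425r_1$ and ends parked.

Now consider a link of the second kind, with $R$ parked at $z$. The station condition shows that $R$ is $W$-clear. Suppose that a current core contains $R\Psi(p)$, with $p\in[-\delta W,W]\times[-200W,L+200W]$. Then the frozen core is within $201r_1$ of $z\Psi(p)$. By (9), its trace is within $201\Gamma r_1\le\delta W$ of $p$, and so lies in $\Sigma_L$. Thus (b) holds with $r=W$. Condition (c) holds because $z'$ is a station. The transfer ends at a $W$-clear attitude within $120W$ of $z'$, and the first part of the proof parks it.

Finally, nonconsecutive stations of a shortest chain of links are more than $W$ apart. The number of links in such a chain is therefore bounded in terms of $W$. $\square$

Let $\mathcal K(n)$ be a class of largest volume, and let $\mathcal A(n)$ consist of its $r_1$-clear attitudes.

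**Proposition 4.** *If $W$ is sufficiently small, independently of $N$, $\theta$ and $n$, then $\mathcal A(n)$ satisfies Theorem 1(i) whenever $\Theta\le(1-\varepsilon)\pi\sin\rho$.*

*Proof of Proposition 4.* Let $\mathcal Z$ be the set of attitudes that are not stations or are not $r_1$-clear. Since $N\theta\le\pi$, the volume formula for tubes gives

$$\int\theta\mathcal N(R,s)\,dR\le2\pi^3s^2 .$$

An attitude that is not $r_1$-clear satisfies $\theta\mathcal N(R,s)>c_0s/2$ for some $s=30r_12^{-k}$, $k\ge0$. Markov's inequality at these radii and at $300W$ yields

$$\operatorname{vol}\mathcal Z\le CW, \tag{10}$$

where $C$ depends only on the fixed constants.

Suppose that the statement fails for a sequence of instances with $W_i\to0$. Let $\mu_i$ be the sum, over the zones of instance $i$, of $2\theta_j$ times arc length on $C_j$. Its mass is $4\pi\Theta$. After passing to a subsequence, $\mu_i$ converges weakly to a measure $\mu$. By (7),

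$$\chi\,\mu(SO(3))<4\pi^2\sin\rho. \tag{11}$$

*Step 1: limits of classes.* Let $E_i$ be any union of classes of instance $i$. It is claimed that a subsequence converges in $L^1$ to a set $E$ with

$$|D1_E|\le\chi\mu. \tag{12}$$

Stations within $W_i$ of each other are linked. By (10), right multiplication by a rotation of angle at most $W_i$ changes $1_{E_i}$ by at most $2CW_i$ in $L^1$. For a rotation of angle $s$, the change is thus at most $2C(s+W_i)$. Since $W_i\to0$, the Kolmogorov–Riesz criterion gives a convergent subsequence.

Fix an admissible pair, $L\in(0,r_0]$ and a continuous function $\varphi\ge0$. The core $C_j$ meets $z\Psi(\Sigma_L)$ exactly when $z=c\Psi(p)^{-1}$ for some $c\in C_j$ and $p=(x,y)\in\Sigma_L$. By bi-invariance, the Jacobian of $(c,p)\mapsto c\Psi(p)^{-1}$ is

$$|\det(m_j,\ e,\ \exp(-xe^\times)f)|\le\gamma_j+|x|\le(1+\Gamma W_i)\gamma_j .$$

Since $b_j\gamma_j=2\theta_j$, the area formula gives

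$$\int\varphi(z)\operatorname{load}(z\Psi(\Sigma_L))\,dz\le(1+\Gamma W_i)\int\!\!\int_{\Sigma_L}\varphi(c\Psi(p)^{-1})\,dp\,d\mu_i(c).$$

If $1_{E_i}$ differs at $z$ and $z\exp(Lf^\times)$, then one of these attitudes lies in $\mathcal Z$, or the load exceeds $(1-3\delta)W_i$. The width of $\Sigma_L$ is $(1+3\delta)W_i$. Dividing by $(1-3\delta)W_i$ and passing to the limit therefore gives

$$\int\varphi(z)\,|1_E(z\exp(Lf^\times))-1_E(z)|\,dz\le\chi\cos\delta\int\!\!\int_0^L\varphi(c\exp(-yf^\times))\,dy\,d\mu(c).$$

Let $X_f$ be the left-invariant vector field with body rate $f$. Take $\varphi=|\psi|$ with $\psi$ smooth, divide by $L$, and let $L\to0$. This yields

$$\Big|\int_EX_f\psi\Big|\le\chi\cos\delta\int|\psi|\,d\mu .$$

Admissible vectors $f$ span $\mathbb R^3$, so $E$ has finite perimeter. If $\mathbf n_E$ is its unit normal in body coordinates, the last inequality says

$$|f^T\mathbf n_E|\,|D1_E|\le(\chi\cos\delta)\,\mu .$$

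Over a countable dense set of admissible vectors, the supremum of $|f^T\mathbf n_E|$ is at least $\cos\delta$. This proves (12).

*Step 2: one class is a majority.* Suppose that, along a subsequence, every class has volume at most $4\pi^2$. Repeatedly merging the two smallest groups arranges the classes in at most three groups, each of volume at most $4\pi^2$. By (10) and Step 1, these groups converge along a further subsequence to a partition $E^1,E^2,E^3$ of $SO(3)$, each part satisfying (12).

No point has density $1/2$ for all three parts. Lemma 2(i) and (11) then give

$$8\pi^2=\sum_k\operatorname{vol}E^k\le\sum_k\operatorname{Per}E^k\le2\chi\,\mu(SO(3))<8\pi^2,$$

which is impossible. So the largest class eventually has volume greater than $4\pi^2$.

*Step 3: conclusion.* Along a subsequence, the largest classes converge to a set $E$. By (10), the sets $\mathcal A$ have the same limit. The complement $F$ of $E$ has volume at most $4\pi^2$, and $\operatorname{Per}F<4\pi^2\sin\rho$ by (11) and (12).

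Theorem 1(i) fails in every instance. Hence either $\operatorname{vol}F\ge4\pi^2\sin\rho$, or $F$ contains a limit of tubes of radius $\rho$, which is again such a tube. Both alternatives contradict Lemma 2. $\square$

#### 4.1.4. Reference trajectory

**Corollary 1.** *There are $\kappa,T>0$ such that, under (5), the conclusions of Theorem 1 other than (2) hold for a causal reference $R^*$ of angular speed at most $V$. Condition (4) is not needed here.*

*Proof of Corollary 1.* Fix $W$ by Proposition 4, and put $T=(2T_1+W)/\varepsilon$. Choose $\kappa$ small enough for Proposition 3 and for $2\kappa T\le r_1$. A configuration frozen at time $iT/V$ can then be used until time $(i+2)T/V$.

Write $\mathcal K_i=\mathcal K(n(iT/V))$. Each of these classes occupies more than half of $SO(3)$, so consecutive ones intersect.

The initial attitude belongs to $\mathcal A(n(0))$ and is parked at itself. By Proposition 3, the reference travels to $R_0$ and waits there. At each later time $iT/V$ it proceeds as follows.

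1. It finishes its current waiting transfer.
2. It travels, using the links of $\mathcal K_{i-1}$, to a station of $\mathcal K_{i-1}\cap\mathcal K_i$.
3. It travels, using the links of $\mathcal K_i$, to $R_i$.

This takes at most $(W+2T_1)/V=\varepsilon T/V$. The reference then waits within $W\le\varepsilon$ of $R_i$. Every transfer is safe and lasts at least $\eta\theta/V$, so the motion is defined and safe for all time. $\square$

### 4.2. Control strategy

Let $(\tilde q_0,\tilde q_v)$ be the continuous unit quaternion of $R^{*T}R$, with $\tilde q_0(0)=1$. The sliding variable, the torque and the gains are

$$\sigma=\omega+\lambda\tilde q_v,\qquad\tau=-\frac{\overline\tau\,\sigma}{\max\{\|\sigma\|,\overline\sigma\}},\qquad\lambda=\frac{15V}{\varepsilon\theta},\qquad\overline\sigma=V\sqrt{\underline I/\overline I}. \tag{13}$$

The reference rate $\omega^*$ does not enter (13), so it may be discontinuous.

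**Proposition 5.** *Assume (4), $\theta\le1$, $\|\omega^*\|\le V$, $R(0)=R^*(0)$ and $\omega(0)=0$. Under (13), the constraints (2) and the bound $\operatorname{dist}(R,R^*)\le\varepsilon\theta/2$ hold for all $t\ge0$.*

*Proof of Proposition 5.* The initial state lies in the set

$$\mathcal S=\{\sigma^TI\sigma\le\underline IV^2,\ \ \lambda\|\tilde q_v\|\le3V,\ \ \tilde q_0>0\}.$$

On $\mathcal S$ one has $\|\sigma\|\le V$, $\|\omega\|\le4V$ and $\|\dot{\tilde q}_v\|\le(\|\omega\|+\|\omega^*\|)/2\le5V/2$.

Where $\lambda\|\tilde q_v\|=3V$,

$$\dot{\tilde q}_0=-\tfrac12\tilde q_v^T(\sigma-\lambda\tilde q_v-\omega^*)\ge\tfrac12\|\tilde q_v\|V>0,$$

so $\|\tilde q_v\|$ decreases. Where $\sigma^TI\sigma=\underline IV^2$, one has $\|\sigma\|\ge\overline\sigma$, and (1) and (4) give

$$\sigma^TI\dot\sigma\le\|\sigma\|\Big(-\overline\tau+\overline d+4V\overline h_d+\frac{37.5\,\overline IV^2}{\varepsilon\theta}\Big)<0.$$

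Both inequalities are strict, uniformly in $d$ and $\omega^*$, so $\mathcal S$ is invariant. On it, $\operatorname{dist}(R,R^*)\le2\arcsin(\varepsilon\theta/5)\le\varepsilon\theta/2$. Moreover, $\|h\|=\|H-I\omega\|\le\overline h_d+4\overline IV\le\overline H$, and $\|\tau\|\le\overline\tau$ by (13). $\square$

*Proof of Theorem 1.* Apply Corollary 1 with $\varepsilon/2$ in place of $\varepsilon$ and with the enlarged half-angles $(1+\varepsilon/2)\theta_j$. Their sum is at most $(1-\varepsilon/2)\pi\sin\rho$. Replace the resulting $\kappa$ by $\min\{\kappa/2,1\}$, set $R^*(0)=R(0)$, and track the reference with (13).

By Proposition 5, the actuator limits hold and the tracking error is at most $\varepsilon\theta/2$. This is at most $\varepsilon\theta_j/2$, which gives (3). It is also at most $\varepsilon/2$, which gives (iii). $\square$

## 5. EXTREMAL EXAMPLE

A ring of zones shows that the bound on $\Theta$ in (5) is sharp, regardless of the actuators.

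**Proposition 6.** *Suppose that all constraints concern one instrument $m$, and let $0<\rho\le\pi/2$.*

*(i) If $\Theta>\pi\sin\rho$, then for every direction $g$ there is a fixed configuration in which no safe motion brings $Rm$ within $\rho$ of $g$ at one time and within $\rho$ of $-g$ at another.*

*(ii) If $\Theta>\pi$ and $\nu>0$, then for every initial state and every causal feedback, some admissible zone motion forces a violation of (3) in finite time.*

*Proof of Proposition 6.* The circle at angle $\rho$ from $g$ has length $2\pi\sin\rho<2\Theta$. Divide it into arcs with lengths proportional to the $\theta_j$, and place $n_j$ at the midpoint of arc $j$. That arc is shorter than $2\theta_j$, so it lies inside zone $j$. A path that comes within $\rho$ of both $g$ and $-g$ must meet the circle. This proves (i).

For (ii), first move the zones so that they cover a great circle in this way. If no violation has occurred, $Rm$ lies in one of the two open hemispheres. Slide all the $n_j$ along meridians toward its pole at speed $\nu$. The zones keep covering a parallel that shrinks to the pole, and by continuity $Rm$ meets this parallel. $\square$

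For equal half-angles, Theorem 1 therefore tolerates $N\le(1-\varepsilon)\pi/\theta$ small, slow zones, however they are assigned to the instruments. In contrast, $N>\pi/\theta$ zones on one instrument defeat every controller. Some restriction on the initial attitude is also unavoidable, since an instrument that starts inside a ring is caught when the ring contracts.

## 6. CONCLUSIONS

For small, comparable and slowly moving forbidden zones, the worst-case limit of constrained reorientation is set by the sum $\Theta$ of the half-angles. The threshold for perpetual safety is $\pi$, and the best guaranteed pointing radius is $\arcsin(\Theta/\pi)$. Both values are approached by a causal law that respects torque and momentum limits, for any fixed set of instruments, with a speed ratio independent of the number of zones.

The result describes a fundamental limit, and the guidance law is not proposed as a flight algorithm. The constants $\kappa$ and $T$ depend on a compactness argument, and the admissible speed ratio is very small. Large cones, unbounded ratios between half-angles, and the threshold at moderate zone speeds are not covered.
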